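# Nearly Linear-Time Inference with Relative Error Guarantees for Regular, Short-Memory Integer Latent-Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially observed branching processes are standard models for count data. For $K$ counts with sum $Y$, Winner, Sujono & Sheldon (2017) compute the likelihood in $O(KY^2\log Y)$ arithmetic operations, and fast power series composition lowers this to $O(KY\log^2Y)$. We show when the product $KY$ can be replaced by a sum. Suppose that undetected family lines end on a time scale $\tau$, and that the model satisfies a regularity condition that permits death, growth and imperfect detection. Then, for every observation sequence, a deterministic algorithm computes the likelihood to relative error $2^{-b}$ in $O(\tau(K+Y)+\sqrt{\tau KYb})$ operations, up to logarithmic factors in $K$, $Y$ and the regularity parameter. One may take $\tau=1/\rho$, where $\rho$ is the smallest detection probability. The method extends to filtered and smoothed marginals. For irregular models whose detection probabilities are bounded below, the likelihood bound holds with the negative log-likelihood added to $b$. We also prove that the term $\sqrt{KYb}$ is necessary for deterministic algorithms that access the immigration distributions through Taylor coefficients.

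## 1. Introduction

Fitting a population model takes many likelihood evaluations, and many of them are made at parameters that explain the data poorly. An inference algorithm should therefore be fast on long series, and it should be accurate in relative terms even when the observations are very improbable. This is difficult when the hidden population size is unbounded.

Winner & Sheldon (2016) addressed the unbounded support by passing messages as probability generating functions (PGFs). Winner, Sujono & Sheldon (2017) extended the approach to general offspring and immigration distributions. Let $K$ be the number of observations, $Y$ their sum, and $n=q+Y+2$. Their Theorem 2 computes the likelihood, together with $q$ moments or entries of the filtered marginal, in $O(Kn^2\log n)$ operations. Sheldon, Winner & Sujono (2018) expressed the cost as that of $O(K)$ power series compositions and used the methods of Brent & Kung (1978). Substituting the composition algorithm of Kinoshita & Li (2024) immediately gives $O(Kn\log^2n)$. This is the best general bound we know of, and we take it as the baseline. It is still quadratic in the length of a series with $Y=\Theta(K)$.

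We remove this quadratic dependence for a broad class of models, at the price of a relative error chosen by the user. Two parameters describe the class:

- The *memory* $\tau$ is the time scale on which an undetected family line is either detected or dies out. One may take $\tau=1/\min_k\rho_k$, where $\rho_k$ are the detection probabilities.
- The *regularity* $\Lambda$ quantifies the requirement that individuals can die, can be seen and missed, and can multiply or arrive in large groups. It enters the running time only through its logarithm.

Given these parameters, Theorem 1 answers the queries of Winner et al. (2017) to relative error $2^{-b}$ in

$$O\Big(\big(\tau(K+n)\log\Lambda+\sqrt{\tau Knb}\big)\log^2 n\Big)$$

operations. The data need not be typical of the model, and the process may be supercritical. For any fixed model from the standard families of Proposition 2, and $b\le\log^2(K+n)$, the cost is $O((K+n)\log^3(K+n))$.

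The algorithm discards high-order Taylor coefficients according to a schedule computed from the counts. The main difficulty is that the likelihood may be exponentially small in $K+Y$, so a discarded term can be tiny and still dominate the answer. We compare each discarded term with another term of the same sum, in which long undetected lineages are replaced by recent births or arrivals.

Theorem 2 drops regularity, apart from a lower bound on the detection probabilities. It computes the likelihood with $b$ replaced by $b+H$ in the running time, where $H$ is the negative log-likelihood. Neither algorithm is asymptotically slower than the baseline.

We do not improve the baseline when zero error is required, and Section 4 gives two obstacles to doing so. Deterministic algorithms based on Taylor coefficients must read $\Omega(\sqrt{KYb})$ of them in the worst case, for precisions up to $b=\Theta(KY)$. Also, under the Strong Exponential Time Hypothesis (SETH), neither short memory nor regularity alone permits a polynomial improvement on $KY$ when the PGFs are given by programs of polylogarithmic size.

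## 2. Model and Problem Statement

We use the model of Winner et al. (2017). Starting from $N_0=0$, let

$$N_k=\sum_{i=1}^{N_{k-1}}X_{k,i}+M_k,\qquad Y_k\sim\mathrm{Binomial}(N_k,\rho_k),\qquad 1\le k\le K.$$

The offspring numbers $X_{k,i}$ are copies of a variable $X_k$ with PGF $F_k$. An individual that survives is counted among its own offspring. The number of immigrants $M_k$ has PGF $G_k$. All offspring numbers, immigration numbers and individual detections are independent.

**Problem Statement.** We are given counts $y_{1:K}$ with sum $Y$, an order $q\ge0$ and a precision $b\ge1$. We want the likelihood $p(y_{1:K})$, and the moments or entries up to order $q$ of the law of $N_K$ given $y_{1:K}$. An answer $\tilde v$ for a quantity $v$ has *relative error* $2^{-b}$ if $|\tilde v-v|\le2^{-b}v$. Conditional queries presuppose a positive likelihood. Throughout, $n=q+Y+2$ and $\log$ has base 2.

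**Connections to Other Models and Methods.** The model includes branching processes with immigration (Heathcote, 1965), integer autoregressions (McKenzie, 2003), and the abundance models of Royle (2004) and Dail & Madsen (2011). The last two are usually fitted by imposing a heuristic upper limit on $N_k$. Zaiser, Murawski & Ong (2023) carry the exact PGF method over to probabilistic programs, again using Taylor expansions whose order is the sum of the observations.

The quantity we limit is the number of individuals that are ancestral to an observation. Csűrös & Miklós (2009) sum over such surviving lineages to obtain exact likelihoods in phylogenetic birth-and-death models. Kon Kam King, Papaspiliopoulos & Ruggiero (2020) speed up exact filters for certain diffusions by pruning mixture components of small weight. Thus neither the lineage representation nor pruning is new. Our contributions are the truncation schedule, its relative error guarantee for all data, and the lower bounds.

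## 3. Methods

**Forward Algorithm.** The forward messages are $\gamma_k(\nu)=p(N_k=\nu,y_{1:k-1})$ and $\alpha_k(\nu)=p(N_k=\nu,y_{1:k})$. Let $\Gamma_k$ and $A_k$ be their generating functions. The likelihood is $A_K(1)$. Entries and moments of the filtered marginal come from the derivatives of $A_K$ at $0$ and $1$, respectively. A *query* $(s,q)$, with $s\in[0,1]$, asks for the Taylor coefficients of $A_K$ at $s$ of orders $0,\dots,q$.

### 3.1. Forward Algorithm with PGFs

**Proposition 1** (Winner et al., 2017, Proposition 1). *With $A_0=1$,*

$$\Gamma_k(u)=A_{k-1}(F_k(u))\,G_k(u),\qquad A_k(s)=\frac{(\rho_ks)^{y_k}}{y_k!}\,\Gamma_k^{(y_k)}\big((1-\rho_k)s\big).$$

A query determines expansion points by

$$s_K=s,\qquad u_k=(1-\rho_k)s_k,\qquad s_{k-1}=F_k(u_k).\tag{1}$$

Define the series

$$f_k(x)=F_k(u_k+x)-s_{k-1},\qquad g_k(x)=G_k(u_k+x),$$

$$c_k(x)=\Gamma_k(u_k+x),\qquad a_k(x)=A_k(s_k+x).$$

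We write their coefficients as $f_{k,j}$, $g_{k,j}$, and so on. All are nonnegative, and $f_{k,0}=0$. Truncations of these series are, up to factorials, the dual numbers of Winner et al. (2017). Proposition 1 becomes $c_1=g_1$ and

$$a_k(x)=\rho_k^{y_k}(s_k+x)^{y_k}\sum_{i\ge y_k}\binom i{y_k}c_{k,i}\big((1-\rho_k)x\big)^{i-y_k},\tag{2}$$

$$c_{k+1}(x)=a_k(f_{k+1}(x))\,g_{k+1}(x).\tag{3}$$

Hence $c_{k+1,j}=\sum_ic_{k,i}P_k(i,j)$, where $P_k(i,j)=0$ for $i<y_k$, and otherwise

$$P_k(i,j)=\binom i{y_k}\rho_k^{y_k}(1-\rho_k)^{i-y_k}\,[x^j]\,(s_k+f_{k+1})^{y_k}f_{k+1}^{\,i-y_k}g_{k+1}.\tag{4}$$

Since $f_{k+1,0}=0$,

$$P_k(i,j)>0\quad\Longrightarrow\quad i\le j+y_k.\tag{5}$$

For the likelihood query, the index $i$ counts the individuals at time $k$ that are detected or have a detected descendant. Exact evaluation allows $i$ to reach $y_k+\dots+y_K$, as though every future sighting could have a separate ancestor. We will show that far smaller values suffice.

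### 3.2. Evaluating $A_k$ via Truncated Dual Numbers

#### 3.2.1. Computation Model, Memory and Regularity

As in Winner et al. (2017), arithmetic operations have unit cost and polynomials are multiplied by the FFT. We do not analyze rounding or bit complexity.

We assume that the first $m\ge2$ coefficients of $f_k$ and $g_k$ are finite and can be obtained in $O(m\log^2m)$ operations. This holds when the PGFs are built from a bounded number of arithmetic operations and elementary functions, each analytic where it is applied (Brent, 1976).

We also use Theorem 1 of Kinoshita & Li (2024). For polynomials $a,f$ of degree less than $m$, it computes $a(f(x))\bmod x^m$ in $O(m\log^2m)$ operations. The computation is linear in $a$.

For $k<l$, consider one individual present at time $k$. Let $\pi_{k,l}$ be the probability that it has a descendant at time $l$, while neither it nor any descendant is detected at times $k,\dots,l-1$.

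**Definition 1** (Memory). *The model has memory $\tau\ge1$ if $\pi_{k,l}\le2^{-(l-k)/\tau}$ whenever $1\le k<l\le K$ and $l-k\ge\tau$.*

Every model has memory $K$. If all $\rho_k\ge\rho>0$, conditioning on the family tree gives $\pi_{k,l}\le(1-\rho)^{l-k}$, so $\tau=1/\rho$ is valid. If all $\mathbb E X_k\le R<1$, Markov's inequality gives $\pi_{k,l}\le R^{l-k}$. Then $\tau=1/(1-R)$ is valid however small the detection probabilities are.

**Definition 2** (Regularity). *Let $\Lambda\ge\max(K,n,8)$. A query is $\Lambda$-regular if the following hold.*

- **(R1)** *For $1\le k<K$, each of $\rho_k$, $1-\rho_k$ and $s_k$ is at least $1/\Lambda$.*
- **(R2)** *For $1\le k<K$, each nonzero coefficient of $f_k$ or $g_k$ of order at most $n$ is at least $2^{-\Lambda}$.*
- **(R3)** *For each $2\le k<K$, either (a) $f_{k,1},f_{k,2}\ge1/\Lambda$, or (b) $g_{k,j}\ge\Lambda^{-j}g_{k,0}$ for all $j\le n$.*

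Condition (R3) lets the number of lineages grow by branching or by immigration. The conditions depend on the data only through $n$. By (R1), for $k<K$,

$$\Lambda^{-2}\le u_k\le1-1/\Lambda.\tag{6}$$

**Proposition 2** (Standard families). *Let $C\ge2$ and let $d$ be a constant. Suppose that each $X_k$ and $M_k$ is one of the following:*

- *Poisson with mean in $[1/C,C]$;*
- *negative binomial with PGF $(1+\theta-\theta v)^{-\kappa}$, where $\theta,\kappa\in[1/C,C]$;*
- *supported on $\{0,\dots,d\}$, with all nonzero probabilities at least $1/C$.*

*Suppose that $\rho_k$, $1-\rho_k$ and $\Pr(X_k=0)$ are at least $1/C$. Suppose also that, for each $k\ge2$, either $\Pr(X_k\ge2)>0$ or $M_k$ is Poisson or negative binomial. Then every query is $\Lambda$-regular with $\Lambda=(C+K+n)^{O(1)}$.*

*Proof.* For $k<K$ we have $s_k\ge F_{k+1}(0)\ge1/C$. This gives (R1) and $u_k\ge C^{-2}$.

Let $Q$ be a Poisson or negative binomial PGF. Its $j$th Taylor coefficient at $u\in[0,1]$ is, respectively,

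$$Q(u)\frac{\lambda^j}{j!}\qquad\text{or}\qquad Q(u)\binom{\kappa+j-1}{j}\Big(\frac{\theta}{1+\theta-\theta u}\Big)^j,$$

where $\lambda$ is the Poisson mean. For $j\ge1$, both are at least $Q(u)(2C^2j)^{-j}$. Moreover $Q(u)\ge Q(0)\ge e^{-C^2}$, and $Q(0)\ge1/C$ for an offspring PGF. This gives (R2), as well as (R3a) for offspring and (R3b) for immigration.

For finite support, each nonzero Taylor coefficient at $u_k$ is at least $u_k^d/C\ge C^{-2d-1}$. The coefficients of orders 1 and 2 are nonzero if the variable can exceed 1. This gives the remaining cases. □

Proposition 2 covers the Dail–Madsen model, its versions with negative binomial immigration or Poisson offspring, and branching processes with no immigration after the first step. The closed $N$-mixture model fails (R3). Theorem 2 will apply to it.

#### 3.2.2. Bounds on Blocks

Fix a block of times from $k$ to $l=k+t<K$, and put

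$$w=y_k+\dots+y_{l-1},\qquad T=P_kP_{k+1}\cdots P_{l-1}.$$

Then $c_{l,j}=\sum_ic_{k,i}T(i,j)$. Introduce variables $z_k,\dots,z_{l-1}$ and define

$$\Phi_l=u_l+x,\qquad\Phi_r=(1-\rho_r+\rho_rz_r)F_{r+1}(\Phi_{r+1}),\qquad\Psi=\prod_{r=k+1}^lG_r(\Phi_r).$$

For $\xi\in[0,1]$, let $\psi(\xi)$ be the value of $\Psi$ when every $z_r=\xi$ and $x=\xi(1-u_l)$. Thus $\psi(1)=1$ and $\psi(0)=\prod_{r=k+1}^lg_{r,0}$.

Our first bound expresses the fact that at most $w$ of the $i$ incoming families can be detected inside the block.

**Lemma 1** (Upper bound). *For any model, any $i\ge w$ and any $\xi\in(0,1]$,*

$$\xi^w\sum_jT(i,j)\big(\xi(1-u_l)\big)^j\le\psi(\xi)\sum_{e=0}^w\binom ie(1-u_k)^e\,\pi_{k,l}^{\,i-e}.\tag{7}$$

*If the query is $\Lambda$-regular, then*

$$T(i,j)\le2^{i+1}\Lambda^{4w+5j}\,\pi_{k,l}^{\,i-w}\,\psi(0).\tag{8}$$

*Proof.* Put $\sigma_r(x)=(1-\rho_r)f_{r+1}(x)+\rho_rz_r(s_r+f_{r+1}(x))$. Equation (4) says that $P_r(i,j)=[z_r^{y_r}x^j]\,\sigma_r^i\,g_{r+1}$. Also $\Phi_r-u_r=\sigma_r(\Phi_{r+1}-u_{r+1})$. Backward induction on $r$ therefore gives

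$$T(i,j)=[z_k^{y_k}\cdots z_{l-1}^{y_{l-1}}x^j]\,(\Phi_k-u_k)^i\,\Psi.$$

Write $\Phi_k-u_k=\phi_0+\phi_1$, where $\phi_0$ collects the monomials that contain no $z_r$. The series $\phi_0$, $\phi_1$ and $\Psi$ have nonnegative coefficients. A term $\binom ie\phi_1^e\phi_0^{i-e}$ can contribute to the displayed coefficient only if $e\le w$.

Evaluate these terms at $z_r=\xi$ and $x=\xi(1-u_l)$. There $\Phi_k\le1$, so $\phi_1\le1-u_k$. For one individual at time $k$, let $D$ be its number of descendants at time $l$. Let $U$ be the event that its family is undetected at times $k,\dots,l-1$. Then

$$\phi_0=\mathbb E\big[\mathbf 1_U\big((u_l+x)^D-u_l^D\big)\big]\le\Pr(U,\ D\ge1)=\pi_{k,l}.$$

This proves (7).

For (8), take $\eta=\Lambda^{-2}$ and $\xi=\Lambda^{-4}$. For $v\in[\Lambda^{-2},1]$,

$$v+\xi(1-v)\le v\big(1+\eta(1-v)\big)\le v\big(1+\eta\ln(1/v)\big)\le v^{1-\eta}.$$

By (R1) and (6), this applies to $v=u_l$ and to each $v=1-\rho_r$. Jensen's inequality gives $Q(v^{1-\eta})\le Q(v)^{1-\eta}$ for every PGF $Q$. Backward induction now yields $\Phi_r\le u_r^{1-\eta}$, and hence $\psi(\xi)\le\psi(0)^{1-\eta}$.

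Each $g_{r,0}$ is positive because $u_r>0$. By (R2), $\psi(0)\ge2^{-t\Lambda}\ge2^{-\Lambda^2}$, so $\psi(\xi)\le2\psi(0)$. Finally, $\xi(1-u_l)\ge\Lambda^{-5}$, and the sum on the right of (7) is at most $2^i\pi_{k,l}^{i-w}$. □

Next we reach the same index $j$ by creating lineages only shortly before they are needed.

**Lemma 2** (Replacement path). *For a $\Lambda$-regular query and $j\le n$, there is an $i'\le\max(w,\lceil j/2\rceil)$ with*

$$T(i',j)\ge\Lambda^{-6w-4j-3t}\,\psi(0).$$

*Proof.* Set $j_l=j$. For $r=l-1,\dots,k$, let $d_r=\lceil j_{r+1}/2\rceil$ if (R3a) holds at time $r+1$, and let $d_r=0$ otherwise. Put $j_r=\max(y_r,d_r)$. By induction, $j_r\le\max(w,\lceil j/2\rceil)\le n$ for $r<l$.

We bound $P_r(j_r,j_{r+1})$ using (4). The factor in front of the coefficient is at least $\Lambda^{-j_r}$. Because $0\le j_r-d_r\le y_r$, the expansion of $(s_r+f_{r+1})^{y_r}f_{r+1}^{j_r-y_r}$ contains the term $s_r^{j_r-d_r}f_{r+1}^{d_r}$. Its scalar factor is also at least $\Lambda^{-j_r}$. Furthermore,

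$$[x^{j_{r+1}}]\,f_{r+1}^{d_r}\,g_{r+1}\ge\Lambda^{-j_{r+1}}g_{r+1,0}.$$

Under (R3a), this holds because $j_{r+1}$ is a sum of $d_r\le j_{r+1}$ numbers from $\{1,2\}$. In the other case it is exactly (R3b). Therefore

$$P_r(j_r,j_{r+1})\ge\Lambda^{-2j_r-j_{r+1}}g_{r+1,0}.$$

Let $S=j_k+\dots+j_{l-1}$. Summing $j_r\le y_r+(j_{r+1}+1)/2$ gives $S\le w+(S+j+t)/2$, so $S\le2w+j+t$. Multiplying along the path gives $T(j_k,j)\ge\Lambda^{-3S-j}\psi(0)$. Take $i'=j_k$. □

The replacement changes the index at time $k$. We must check that the earlier observations cannot favor the old index too strongly.

**Lemma 3** (Comparing coefficients). *For a $\Lambda$-regular query, $k<K$ and $i'\le i\le q+y_k+\dots+y_K$,*

$$c_{k,i}\le2\Lambda^{7i}c_{k,i'}.$$

*Proof.* We have

$$c_{k,i}=\sum_{\nu\ge i}\gamma_k(\nu)\binom\nu iu_k^{\nu-i},\qquad\sum_\nu\gamma_k(\nu)\le1.\tag{9}$$

If $c_{k,i'}=0$, then $\gamma_k(\nu)=0$ for all $\nu\ge i'$, and so $c_{k,i}=0$.

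Otherwise some path $i_1,\dots,i_k=i'$ has positive weight $g_{1,i_1}\prod_{r<k}P_r(i_r,i_{r+1})$. By (5), all its indices are at most $n$. Expand this weight using (4). It is at least a product of at most $K(2n+1)\le3\Lambda^2$ factors, each of which is $\rho_r$, $1-\rho_r$, $s_r$, or a nonzero coefficient covered by (R2). Each factor is at least $2^{-\Lambda}$, so

$$c_{k,i'}\ge2^{-3\Lambda^3}.\tag{10}$$

Split the sum in (9) at $\nu=\Lambda^5$. Since $\binom\nu i\le\nu^{i-i'}\binom\nu{i'}$ and $u_k\ge\Lambda^{-2}$, the terms with $\nu\le\Lambda^5$ contribute at most $\Lambda^{7i}c_{k,i'}$. For $\nu>\Lambda^5$, the binomial theorem and (6) give

$$\binom\nu iu_k^{\nu-i}\le(2\Lambda)^i\Big(u_k+\frac1{2\Lambda}\Big)^\nu\le(2\Lambda)^ie^{-\Lambda^4/2}\le\Lambda^{7i}\,2^{-3\Lambda^3}.$$

By (10), these terms also contribute at most $\Lambda^{7i}c_{k,i'}$. □

**Proposition 3** (Relative error in a block). *Suppose the model has memory $\tau$ and the query is $\Lambda$-regular. Let $t,h\ge104\,\tau\log\Lambda$. If $j\le q+y_l+\dots+y_K$ and $i\ge2w+j/2+h$, then*

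$$c_{k,i}\,T(i,j)\le2^{-th/(8\tau)}\,c_{l,j}.$$

*Proof.* By (5), we may assume $i\le j+w$. The index $i'$ of Lemma 2 is at most $i$, so Lemma 3 applies. Since $c_{l,j}\ge c_{k,i'}T(i',j)$, the three lemmas give

$$c_{k,i}T(i,j)\le2^{i+2}\Lambda^{7i+10w+9j+3t}\,\pi_{k,l}^{\,i-w}\,c_{l,j}.$$

We have $2^{i+2}\le\Lambda^i$, $10w+9j\le18i$ and $i-w\ge i/2$. The factor multiplying $c_{l,j}$ is therefore at most

$$\Lambda^{26i+3t}\,2^{-ti/(2\tau)}.$$

The bound on $t$ gives $\Lambda^{26i}\le2^{ti/(4\tau)}$. The bound on $h$, together with $i\ge h$, gives $\Lambda^{3t}\le2^{ti/(8\tau)}$. What remains is $2^{-ti/(8\tau)}\le2^{-th/(8\tau)}$. □

#### 3.2.3. The CUT-FORWARD Algorithm

The algorithm takes a budget $W\ge K+n$ and lowers the order of its dual numbers at evenly spaced times, called *cuts*. The term $j/2$ in Proposition 3 makes the effect of a large count on earlier orders decay geometrically.

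**Algorithm 1** CUT-FORWARD$(s,q,W)$

1. Compute the points (1). Set $t=\lceil W/n\rceil$ and $h=\lceil W/K\rceil$. The cuts are the positive times among $K-1-t,\ K-1-2t,\dots$
2. Set $m_K=q+y_K$. For $k=K-1,\dots,1$, set $m_k=m_{k+1}+y_k$, and if $k$ is a cut, replace $m_k$ by
$$\min\big\{m_k,\ 2(y_k+\dots+y_{k+t-1})+\lceil m_{k+t}/2\rceil+h\big\}.$$
3. Set $\tilde c_1=g_1\bmod x^{m_1+1}$.
4. For $k=1,\dots,K$, compute $\tilde a_k$ from $\tilde c_k$ by (2), and if $k<K$, set $\tilde c_{k+1}=\tilde a_k(f_{k+1})\,g_{k+1}\bmod x^{m_{k+1}+1}$.
5. Return $\tilde a_K\bmod x^{q+1}$.

To describe the error, fix $r\le q$. Let $\beta_K(j)$ be the multiplier of $c_{K,j}$ in the expression (2) for $a_{K,r}$, and put $\beta_l=P_l\beta_{l+1}$. These vectors are nonnegative, and $a_{K,r}=\sum_jc_{l,j}\beta_l(j)$ for every $l$.

**Proposition 4.** *For every model, Algorithm 1 uses $O(\min(W,Kn)\log^2n)$ operations, and*

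$$0\le a_{K,r}-\tilde a_{K,r}\le\sum_{\text{cuts }k}\ \sum_{j\le m_l}\ \sum_{2w+j/2+h\le i\le n}c_{k,i}\,T(i,j)\,\beta_l(j).\tag{11}$$

*Here $l$, $w$ and $T$ belong to the block of length $t$ starting at $k$. If $W\ge Kn$, the output is exact.*

*Proof.* Always $y_k\le m_k\le q+y_k+\dots+y_K\le n$. Iteration $k$ needs two products and one composition, so it costs $O((m_k+m_{k+1}+1)\log^2n)$, with $m_{K+1}=0$. It suffices to show that $\sum_km_k=O(W)$. This is clear for $K=1$.

Let there be $B\le K/t$ cuts, and put $k_e=K-1-et$ and $\mu_e=m_{k_e}$ for $0\le e\le B$. The blocks use disjoint sets of observations. Step 2 therefore gives

$$\sum_{e=0}^B\mu_e\le n+2Y+\tfrac12\sum_{e=0}^B\mu_e+B(h+1),$$

so $\sum_e\mu_e\le6n+2B(h+1)$. The intervals $(k_e-t,k_e]$ are disjoint and cover $1,\dots,K-1$. On each of them, $m_k$ exceeds $\mu_e$ by at most the total count in that interval. Hence

$$\sum_km_k\le n+t\Big(Y+\sum_e\mu_e\Big)=O(tn+Kh)=O(W).$$

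For the error, write $a_{K,r}$ as the sum over paths $i_1,\dots,i_K$ of the nonnegative weights

$$g_{1,i_1}\Big(\prod_{k<K}P_k(i_k,i_{k+1})\Big)\beta_K(i_K).$$

The algorithm keeps exactly the paths with $i_k\le m_k$ for all $k$. Take a discarded path of positive weight, and let $k$ be the last time with $i_k>m_k$. Since $\beta_K$ vanishes above $m_K$, we have $k<K$. By (5), $i_k\le m_{k+1}+y_k\le n$. So $k$ is a cut at which step 2 lowered $m_k$. As $i_l\le m_l$, it follows that $i_k>2w+i_l/2+h$, and the path is counted in (11).

If $W\ge Kn$, then $t\ge K$ and there are no cuts. □

**Theorem 1.** *Suppose the model has memory $\tau$ and the query $(s,q)$ is $\Lambda$-regular. Run Algorithm 1 with*

$$W=104\,\tau(K+n)\log\Lambda+4\sqrt{\tau Knb}.$$

*Then, for all $r\le q$,*

$$(1-2^{-b})\,a_{K,r}\le\tilde a_{K,r}\le a_{K,r},$$

*and the number of operations is*

$$O\Big(\min\big\{Kn,\ \tau(K+n)\log\Lambda+\sqrt{\tau Knb}\big\}\log^2n\Big).\tag{12}$$

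*In particular, the likelihood and the first $q$ filtered moments or entries can be computed to relative error $2^{-b}$ within this bound, provided the corresponding queries are $\Lambda$-regular.*

*Proof.* Proposition 4 gives the cost. The choice of $W$ ensures that $t,h\ge104\,\tau\log\Lambda$ and $th\ge W^2/(Kn)\ge16\tau b$.

Apply Proposition 3 to every term of (11). There are fewer than $K$ cuts and at most $n$ values of $i$, and $\sum_jc_{l,j}\beta_l(j)=a_{K,r}$. Since $Kn\le\Lambda^2\le2^{th/(16\tau)}$, we obtain

$$a_{K,r}-\tilde a_{K,r}\le Kn\,2^{-th/(8\tau)}a_{K,r}\le2^{-th/(16\tau)}a_{K,r}\le2^{-b}a_{K,r}.$$

For $s=0$, the coefficient $a_{K,r}$ is $\alpha_K(r)$. For $s=1$, the likelihood is $a_{K,0}$, and the unnormalized moments are $r!\,[x^r]\,a_K(e^x-1)$. These are nonnegative combinations of $a_{K,0},\dots,a_{K,r}$, and one composition computes them all. Using precision $b+1$ absorbs the error from dividing by the approximate likelihood. □

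Winner et al. (2017) deferred the problem of smoothing. The same bound covers the entries of a smoothed marginal. We use a forward–backward decomposition like that of Csűrös & Miklós (2009, Section 7).

**Corollary 1** (Smoothing). *Fix $k<K$ and suppose the model has memory $\tau$. Suppose that the likelihood query for all $K$ steps and the query $(0,q)$ for the first $k$ steps are $\Lambda$-regular. Then the values $p(N_k=\nu\mid y_{1:K})$, $0\le\nu\le q$, can be computed to relative error $2^{-b}$ within the bound (12).*

*Proof.* Theorem 1 gives the likelihood and the values $\alpha_k(\nu)$. It remains to compute $p(y_{k+1:K}\mid N_k=\nu)$.

Restart the model at time $k$ with exactly $\nu$ individuals, and replace $y_k$ by $0$. The new likelihood is $(1-\rho_k)^\nu p(y_{k+1:K}\mid N_k=\nu)$. The initial series is $(u_k+x)^\nu$, whose nonzero coefficients are at least $\Lambda^{-2q}\ge2^{-\Lambda^2}$. The new likelihood query is therefore $\Lambda^2$-regular.

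Algorithm 1 is a linear computation on the initial series. Its output is $\sum_i\lambda_i\binom\nu iu_k^{\nu-i}$ for a vector $\lambda$ that does not depend on $\nu$. A linear computation can be transposed with overhead linear in its numbers of inputs and outputs (Bürgisser et al., 1997, Theorem 13.20). This gives $\lambda$ within (12). One product of $\sum_i\lambda_ix^i/i!$ with $e^{u_kx}$, modulo $x^{q+1}$, then gives the outputs for all $\nu\le q$. Precision $b+2$ for each of the three factors suffices. □

Without regularity, we can still bound the absolute error and let the algorithm test its own accuracy.

**Theorem 2.** *Let the offspring and immigration distributions be arbitrary, and let $q=0$. Suppose the model has memory $\tau$ and $\rho_k\ge1/\Lambda$ for $k<K$, where $\Lambda\ge\max(K,n,8)$. Put $H=-\log p(y_{1:K})\in[0,\infty]$. Without knowing $H$, one can compute the likelihood to relative error $2^{-b}$ within the bound (12) with $b$ replaced by $b+H$.*

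*Proof.* Take $s=1$ and $W\ge W_0:=104\,\tau(K+n)\log\Lambda$. Write $p$ for the likelihood and $\tilde p$ for the output. By (4) and the binomial theorem, for $i\ge y_r$,

$$\sum_jP_r(i,j)(1-u_{r+1})^j=\binom i{y_r}\rho_r^{y_r}\big((1-\rho_r)(1-s_r)\big)^{i-y_r}\le(1-u_r)^i.$$

Also $\beta_K(j)=\rho_K^{y_K}\mathbf 1[j=y_K]\le(1-u_K)^j$. Backward induction gives $\beta_l(j)\le(1-u_l)^j$ for all $l$.

Consider a cut $k$ and write $\pi=\pi_{k,l}$. We have $\pi\le\Lambda\pi(1-u_k)$ and $4\Lambda\pi\le2^{-t/(2\tau)}$. For $i\ge2w+h$, inequality (7) with $\xi=1$ yields

$$\sum_jT(i,j)\beta_l(j)\le(1-u_k)^i\,2^i(\Lambda\pi)^{i/2}\le(1-u_k)^i\,2^{-th/(4\tau)}.$$

Since $\sum_ic_{k,i}(1-u_k)^i=\Gamma_k(1)\le1$, inequality (11) gives

$$0\le p-\tilde p\le K2^{-th/(4\tau)}\le\varepsilon(W):=2^{-W^2/(16\tau Kn)}.$$

Start at $W_0$ and double $W$ until $\varepsilon(W)\le2^{-b}\tilde p$ or $W\ge Kn$. In either case the answer has the required accuracy. The first test succeeds once $\varepsilon(W)\le2^{-b-1}p$, because then $\tilde p\ge p/2$. Thus the last budget is $O(W_0+\sqrt{\tau Kn(b+H)})$, and the costs of the runs are bounded by a geometric series. □

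For example, suppose $Y\ge K$, $\tau$ is constant, and $b+H$ is nearly linear in $Y$. Then Theorem 2 saves a factor of $\sqrt K$ over the baseline, up to logarithms.

## 4. Lower Bounds

**Running time vs. precision.** Call a deterministic algorithm a *coefficient algorithm* if it learns about the immigration distributions only by reading coefficients $g_{k,j}$ at the points (1). It may know everything else about the model. Algorithm 1 and the algorithm of Winner et al. (2017) are of this kind.

**Theorem 3.** *Let $B,d\ge1$ and $t\ge2$ be integers, and put $K=Bt$, $Y=Bd$ and $b=9td$. Suppose a coefficient algorithm answers every $(K+Y+8)$-regular likelihood query with memory $1$ to relative error $2^{-b}$. Then on some such query it reads at least $\frac13\sqrt{KYb}$ coefficients.*

*Proof.* Take $\rho_k=1/2$ and $G_k(v)=1/(2-v)$. Let $X_k=0$ if $k\equiv1\pmod t$, and let $X_k$ be Bernoulli$(1/2)$ otherwise. Let $y_k=d$ if $t$ divides $k$, and let $y_k=0$ otherwise. This model has memory $1$, and $u_k\in[1/4,1/2]$. Also $g_{k,i}=(2-u_k)^{-i-1}\ge2^{-i-1}$.

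The likelihood is a product of $B$ positive probabilities, one for each group of $t$ steps. Numbering the steps of a group from $1$ to $t$, equations (2) and (3) show that its factor is

$$L=2^{-d}\,[x^d]\prod_{r=1}^tg_r(4^{r-t}x)\le1.$$

Suppose that, for some $k$ and $1\le j\le d$, the algorithm reads neither $g_{k,j}$ nor $g_{k,j+d}$. Add to $G_k$ the polynomial

$$2^{-7d}\big[(v-u_k)^j-(1-u_k)^{-d}(v-u_k)^{j+d}\big].$$

It vanishes at $v=1$ and has degree at most $2d$. Its coefficients in $v$ have absolute value at most $2^{-7d}\big((3/2)^d+(9/2)^d\big)\le2^{-2d-1}$. The result is therefore still a PGF.

The expansion points are unchanged, and only the two unread coefficients move. In both models, $g_{k,i}\ge2^{-i-2}$ for all $i$ and $g_{k,0}\le1$. So both queries are $(K+Y+8)$-regular, by (R3b).

The coefficient $g_{k,j+d}$ does not occur in $L$, while $g_{k,j}$ increases by $2^{-7d}$. Consider the term of $L$ that takes order $j$ from step $k$, order $d-j$ from one other step, and order $0$ from the rest. It increases by at least

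$$2^{-d}\cdot2^{-7d}\cdot4^{-td}\cdot2^{-d-t}\ge2^{-8td}.$$

The two likelihoods thus differ by a factor of at least $1+2^{-8td}$. This exceeds $(1+2^{-b})/(1-2^{-b})$, because $b\ge8td+2$. The algorithm returns the same answer for both, which is a contradiction.

It must therefore read a member of each of $Kd=\frac13\sqrt{KYb}$ disjoint pairs. □

The case $B=1$ shows that exact coefficient algorithms need $KY$ reads.

**Running time vs. assumptions.** We now let an algorithm inspect programs for the PGFs, and we measure ordinary word-RAM time. We use the Direct-OR theorem of Abboud, Bringmann, Hermelin & Shabtay (2019). Under SETH, for all $\gamma,\epsilon>0$ there is a $\delta>0$ such that the following problem cannot be solved in time $O(K^{1+\gamma-\epsilon})$: given $K$ Subset Sum instances, each with at most $\delta\log K$ positive integers and target $O(K^\gamma)$, decide whether at least one is solvable.

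**Theorem 4.** *Assume SETH and fix $\gamma,\epsilon>0$. Consider models with $Y=O(K^\gamma)$ whose PGFs are given by programs of size $O(\log^2K)$. No algorithm computes their likelihood to relative error $1/2$ in time $O(K^{1+\gamma-\epsilon})$. This remains true under either one of the following restrictions:*

1. *the model has memory $1$;*
2. *the query is $K^{O(1)}$-regular.*

*The implied constants may depend on $\gamma$ and $\epsilon$.*

*Proof.* Let the targets be $D_1,\dots,D_K$, and delete any number that exceeds its target. Put $Y=2\max_kD_k+1$. Let $S_k$ be the sum of a uniformly random subset of instance $k$. Set $M_k=Y-D_k+S_k$ with probability $1/K$, and $M_k=0$ otherwise. Then

$$G_k(v)=1-\frac1K+\frac{v^{Y-D_k}}K\prod_{a\text{ in instance }k}\frac{1+v^a}2,$$

which has a program of size $O(\log^2K)$ by repeated squaring.

Take $X_k=1$, $\rho_K=1$ and $y_{1:K}=(0,\dots,0,Y)$. Every nonzero $M_k$ exceeds $Y/2$. Hence $N_K=Y$ if and only if exactly one $M_k$ is nonzero and the corresponding $S_k$ equals $D_k$.

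For restriction 1, set $\rho_k=1/2$ for $k<K$. The model has memory $1$, and the likelihood is positive exactly when some instance is solvable.

For restriction 2, first set $\rho_k=0$ for $k<K$. The likelihood is then $0$ if no instance is solvable, and at least $K^{-1-\delta}/e$ otherwise. The population never exceeds $K^{O(1)}$.

Now perturb the model, using $\eta=K^{-C}$ for a large integer constant $C$. Set $\rho_k=\eta$ for $k<K$, make $X_k$ Bernoulli$(1-\eta)$, and add an independent Poisson$(\eta)$ variable to each $M_k$. Under the natural coupling, the observations agree unless there is an early detection, a death or an extra immigrant. The probability of this is at most $\eta K^{O(1)}$, where the exponent does not depend on $C$. For large $C$ it is below $K^{-1-\delta}/100$, so relative error $1/2$ still separates the two cases.

In the perturbed model, $s_k\ge\eta$, $f_k(x)=(1-\eta)x$, $g_{k,0}\ge1/4$ and $g_{k,j}\ge g_{k,0}\,\eta^j/j!$. Thus (R1), (R2) and (R3b) hold with $\Lambda=K^{O(1)}$. □

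## References

Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D. SETH-based lower bounds for Subset Sum and bicriteria path. In *SODA*, 2019. arXiv:1704.04546.

Brent, R. P. Multiple-precision zero-finding methods and the complexity of elementary function evaluation. In *Analytic Computational Complexity*, pp. 151–176, 1976.

Brent, R. P. and Kung, H. T. Fast algorithms for manipulating formal power series. *Journal of the ACM*, 25(4):581–595, 1978.

Bürgisser, P., Clausen, M., and Shokrollahi, M. A. *Algebraic Complexity Theory*. Springer, 1997.

Csűrös, M. and Miklós, I. Mathematical framework for phylogenetic birth-and-death models. arXiv:0902.0970, 2009.

Dail, D. and Madsen, L. Models for estimating abundance from repeated counts of an open metapopulation. *Biometrics*, 67(2):577–587, 2011.

Heathcote, C. R. A branching process allowing immigration. *Journal of the Royal Statistical Society, Series B*, 27(1):138–143, 1965.

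Kinoshita, Y. and Li, B. Power series composition in near-linear time. In *FOCS*, 2024. arXiv:2404.05177.

Kon Kam King, G., Papaspiliopoulos, O., and Ruggiero, M. Exact inference for a class of non-linear hidden Markov models on general state spaces. arXiv:2006.03452, 2020.

McKenzie, E. Discrete variate time series. In *Handbook of Statistics*, volume 21, pp. 573–606. Elsevier, 2003.

Royle, J. A. N-mixture models for estimating population size from spatially replicated counts. *Biometrics*, 60(1):108–115, 2004.

Sheldon, D., Winner, K., and Sujono, D. Learning in integer latent variable models with nested automatic differentiation. In *ICML*, 2018. arXiv:1806.03207.

Winner, K. and Sheldon, D. Probabilistic inference with generating functions for Poisson latent variable models. In *NeurIPS*, 2016.

Winner, K., Sujono, D., and Sheldon, D. Exact inference for integer latent-variable models. In *ICML*, 2017.

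Zaiser, F., Murawski, A. S., and Ong, C.-H. L. Exact Bayesian inference on discrete models via probability generating functions: A probabilistic programming approach. In *NeurIPS*, 2023. arXiv:2305.17058.
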